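\documentclass{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calT}{\mathcal{T}}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{Distributed Gradient Descent: A Short Proof of the
Stable-Manifold Theorem in Fixed Coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper gives a short proof of the stable-manifold theorem of Swenson,
Murray, Poor, and Kar for continuous-time distributed gradient descent
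(DGD). Existing proofs follow a moving equilibrium in a moving eigenbasis,
and need a continuity hypothesis on Hessian eigenvectors. Here the origin
and the basis stay fixed. Dividing each equation by its own rate leaves a
map whose Jacobian has a nilpotent limit, and a single contraction then
gives existence, uniqueness, convergence, and smoothness together. Under
the original assumptions, with no hypothesis on eigenvectors, the initial
conditions attracted to a nondegenerate saddle point are shown to form an
embedded $C^1$ manifold, whatever the initial time.
\end{abstract}

\section{Introduction}
Consider $N$ agents placed at the nodes of a graph $G$. Agent $n$ knows
only its own, possibly nonconvex, function $f_n:\R^d\to\R$, and together
the agents wish to minimize
\begin{equation}\label{eq:f}
f(x):=\sum_{n=1}^N f_n(x).
\end{equation}
In continuous-time distributed gradient descent (DGD), they update their
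estimates according to
\begin{equation}\label{eq:dgd}
\dot\vx_n=\beta_t\sum_{\ell\in\Omega_n}(\vx_\ell-\vx_n)
-\alpha_t\nabla f_n(\vx_n),
\end{equation}
where $\Omega_n$ is the set of neighbors of $n$ and $\alpha_t,\beta_t$ are
positive weights.

For centralized gradient flow, the classical stable-manifold theorem
\cite{CL} explains why saddle points are rarely reached. Two features of
\eqref{eq:dgd} stand in the way of the same explanation. The ratio
$\beta_t/\alpha_t$ is unbounded, and a consensus state at a saddle point
of $f$ is usually not an equilibrium, since the individual gradients need
not vanish there.

A stable-manifold theorem for \eqref{eq:dgd} was put forward by Swenson,
Murray, Poor, and Kar \cite{SMPK19}. Their argument constructs a curve of
critical points of a penalized objective, recenters the dynamics on this
curve, and diagonalizes the Hessian along it by a time-dependent rotation.
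The velocities of the curve and of the rotation then appear as error terms
in an integral equation. The journal version \cite{SMPK22} proves that the
manifold is $C^1$ and also treats nonsmooth objectives. It records that the
proofs in \cite{SMPK19} require two further hypotheses: continuity of the
eigenvectors of each $\nabla^2f_n$ at the saddle point and, for convergence
to critical points, density of the noncritical values of $f$. The companion
work \cite{SMPK22b} on stochastic gradients assumes differentiable
eigenvectors. We remark that the works \cite{PPW,MB} establish saddle
avoidance for nonautonomous iterations, but near a point that is fixed at
all times, which is not the situation here.

In this paper we dispense with both the curve and the rotation. In one
fixed orthonormal basis, we write the dynamics as
$\dot\vx_i=\lambda_i(t)\,(F_i(t,\vx)-\vx_i)$. The Jacobian of $F$ tends to
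a strictly triangular matrix, so $F$ contracts a weighted maximum norm.
Each coordinate of a convergent solution is an \emph{average} of values of
$F_i$ and of the initial data, and averaging does not increase a maximum
norm, however large the rates $\lambda_i(t)$ may be. These two observations
produce the manifold (Section~\ref{sec:proof}). The remaining assertions
come from one energy inequality. Neither of the hypotheses added in
\cite{SMPK22} is used.

The tools are classical. As in \cite{SMPK19}, the fixed-point equation is
of Lyapunov--Perron type \cite[Ch.~13]{CL}. Obtaining smoothness from the
implicit function theorem on a space of orbits is due to Irwin
\cite{Irwin}; see \cite{AM} for a version with orbits tending to zero. Our
bound on $F$ is a weighted diagonal dominance condition, and diagonal
dominance is a known criterion for dichotomy of linear systems
\cite{Lazer,Muldowney}. The penalized objective was used as a Lyapunov
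function for discrete-time DGD in \cite{YLY} and, for decreasing steps and
bounded gradients, in \cite{ZY}. Using energy to show that a stable
manifold is embedded is familiar from Morse theory. The contribution here
is the reduction of \eqref{eq:dgd} to a form to which these tools apply
directly.

\subsection{Main Results}
\subsubsection{Assumptions}
We work under exactly the six assumptions of \cite{SMPK19}. One concerns
the network.
\begin{assumption}\label{a:graph}
$G$ is a connected undirected graph.
\end{assumption}
Three concern the agents' objectives.
\begin{assumption}\label{a:C2}
Every $f_n$ has continuous second derivatives.
\end{assumption}
\begin{assumption}\label{a:lip}
For some $K>0$, every $\nabla f_n$ is $K$-Lipschitz.
\end{assumption}
\begin{assumption}\label{a:coercive}
For every $n$, $f_n(x)\to\infty$ as $\|x\|\to\infty$.
\end{assumption}
The last two concern the weights and the saddle point.
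\begin{assumption}\label{a:weights}
There are exponents $0\le\tau_\beta<\tau_\alpha\le1$ such that
$\alpha_t=(t+1)^{-\tau_\alpha}$ and $\beta_t=(t+1)^{-\tau_\beta}$.
\end{assumption}
\begin{assumption}\label{a:saddle}
The function $f$ has a saddle point at $x^*$, and $\nabla^2f(x^*)$ is
invertible.
\end{assumption}

\subsubsection{Main Results}
We first recover \cite[Theorem~1]{SMPK19}.
\begin{theorem}\label{thm:critical}
Under Assumptions \ref{a:graph}--\ref{a:weights}, every solution of
\eqref{eq:dgd} is bounded, and as $t\to\infty$,
\begin{itemize}
\item[(i)] $\|\vx_n(t)-\vx_\ell(t)\|\to0$ for all $n$ and $\ell$;
\item[(ii)] the distance from each $\vx_n(t)$ to the set of critical points
of $f$ tends to zero.
\end{itemize}
\end{theorem}

The principal result is the stable-manifold theorem
\cite[Theorem~2]{SMPK19}, which we obtain in the following form.
\begin{theorem}\label{thm:main}
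Let Assumptions \ref{a:graph}--\ref{a:saddle} hold, and let
$\nabla^2f(x^*)$ have $p$ negative eigenvalues. Let $S_{t_0}$ be the set of
all $x_0\in\R^{Nd}$ such that the solution of \eqref{eq:dgd} starting from
$x_0$ at time $t_0$ satisfies $\vx_n(t)\to x^*$ for some $n$.
\begin{itemize}
\item[(i)] For every $t_0\ge0$, $S_{t_0}$ is a nonempty embedded $C^1$
submanifold of $\R^{Nd}$ of dimension $Nd-p$.
\item[(ii)] There is a neighborhood $U$ of $(x^*,\ldots,x^*)$ such that,
for all large $t_0$, $S_{t_0}\cap U$ is the graph of a $C^1$ function on an
open box of dimension $Nd-p$, in orthonormal coordinates independent of
$t_0$.
\end{itemize}
\end{theorem}

The statement in \cite{SMPK19} asks only for large $t_0$ and for a
continuous graph. The graph is constructed there near the saddle point, and
\cite[Theorem~5]{SMPK22} states the graph property in that local form.
Part (ii) gives this graph, and part (i) says that the whole of $S_{t_0}$
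is such a graph near each of its points. One cannot ask for a single graph
globally; see Example~\ref{ex:circle}.

The two theorems yield the expected guarantee for optimization. Suppose
that every critical point of $f$ other than a local minimum is
nondegenerate. These points are isolated, hence countable, and each
attracts only a set of measure zero (the proof of Theorem~\ref{thm:main}
covers nondegenerate maxima too). The limit set of a bounded solution is
connected. Thus, from almost every initial condition, the agents converge
to the set of local minima.

After fixing notation in Section~\ref{sec:notation}, we prove
Theorem~\ref{thm:critical} in Section~\ref{sec:critical} and
Theorem~\ref{thm:main} in Section~\ref{sec:saddle}. Concluding remarks
follow in Section~\ref{sec:conclusion}.

\section{Notation}\label{sec:notation}
The Euclidean norm is written $\|\cdot\|$, and $\otimes$ is the Kronecker
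product. We write $L$ for the Laplacian matrix of $G$. By
Assumption~\ref{a:graph}, $L$ is symmetric and positive semidefinite, and
its nullspace is spanned by the all-ones vector $\ones$.

\subsection{Standard Facts}
We use three textbook results.

\emph{Flow maps} \cite[Ch.~1]{CL}. Suppose $v(t,x)$ and $D_xv(t,x)$ are
continuous. The map $\Phi_{t,s}$ that sends $\vx(s)$ to $\vx(t)$ along
solutions of $\dot\vx=v(t,\vx)$ is a $C^1$ diffeomorphism between open
sets. If $v$ is globally Lipschitz in $x$, uniformly on bounded time
intervals, both sets are the whole space.

\emph{Contractions with a parameter} \cite[Ch.~2]{CH}. Let $A\subset\R^k$
be open and let $W$ be an open ball in a Banach space. Suppose
$\calT:A\times\overline W\to W$ is $\frac12$-Lipschitz in its second
argument and is $C^1$ on $A\times W$. Then each $\calT(a,\cdot)$ has a
unique fixed point, which is a $C^1$ function of $a$. (This is Banach's
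theorem followed by the implicit function theorem.)

\emph{Barbalat's lemma} \cite[Lemma~8.2]{Khalil}. A uniformly continuous
integrable function on $[0,\infty)$ tends to zero.

\section{Convergence to Critical Points}\label{sec:critical}
Stack the agents' states into $\vx\in\R^{Nd}$, and put
\[
h(x):=\sum_{n=1}^Nf_n(x_n),\qquad Q:=L\otimes I_d .
\]
After adding constants, we may assume that every $f_n\ge0$. Since
$\tau_\alpha\le1$, the change of time $s=\int_0^t\alpha_u\,du$ maps
$[0,\infty)$ onto itself. The ratio
$\gamma=\beta_t/\alpha_t$ increases to infinity, and
\[
\frac1{\gamma^2}\frac{d\gamma}{ds}
=(\tau_\alpha-\tau_\beta)(t+1)^{\tau_\beta-1}\to0 .
\]
From now on we use the new time and call it $t$. Then \eqref{eq:dgd} reads
\begin{equation}\label{eq:ode}
\dot\vx=-\nabla h(\vx)-\gamma_tQ\vx ,
\end{equation}
with $\gamma_t\to\infty$ and $0\le\dot\gamma_t/\gamma_t^2\to0$. By
Assumption~\ref{a:lip}, its flow maps are diffeomorphisms of $\R^{Nd}$.

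The following lemma shows that the penalized objective decreases once it
is multiplied by a factor tending to one.
\begin{lemma}\label{lem:energy}
There are constants $\kappa,T_0>0$ such that, along every solution of
\eqref{eq:ode}, the energy
\[
\calE(t):=e^{\kappa/\gamma_t}
\Big(h(\vx(t))+\frac{\gamma_t}2\,\vx(t)^TQ\vx(t)\Big)
\]
satisfies $\dot\calE\le-\frac12\|\dot\vx\|^2$ for $t\ge T_0$.
\end{lemma}
\begin{proof}
Let $V:=h(\vx)+\frac{\gamma_t}2\vx^TQ\vx$, and choose $q>0$ with
$q\,x^TQx\le\|Qx\|^2$ for all $x$. Assumption~\ref{a:lip} gives
\[
0\le h\big(x-\tfrac1K\nabla h(x)\big)
\le h(x)-\tfrac1{2K}\|\nabla h(x)\|^2,
\]
so $\|\nabla h(\vx)\|^2\le2KV$. Since
$\gamma_tQ\vx=-\dot\vx-\nabla h(\vx)$,
\begin{align*}
\dot V&=-\|\dot\vx\|^2+\frac{\dot\gamma_t}2\vx^TQ\vx\\
&\le-\|\dot\vx\|^2
+\frac{\dot\gamma_t}{q\gamma_t^2}\big(\|\dot\vx\|^2+2KV\big).
\end{align*}
Take $\kappa=2K/q$, and take $T_0$ so that
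$\dot\gamma_t/(q\gamma_t^2)\le\frac12$ for $t\ge T_0$. Then
$\dot\calE=e^{\kappa/\gamma_t}(\dot V-\kappa\dot\gamma_t\gamma_t^{-2}V)
\le-\frac12\|\dot\vx\|^2$.
\end{proof}

\begin{proof}[Proof (Theorem \ref{thm:critical})]
By Lemma~\ref{lem:energy}, $h(\vx)$ and $\gamma_t\vx^TQ\vx$ are bounded and
$\|\dot\vx\|^2$ is integrable. As $h$ is coercive, $\vx$ is bounded. As
$\gamma_t\to\infty$, we have $\vx^TQ\vx\to0$, which is (i).

The mean $\vy:=\frac1N\sum_n\vx_n$ has the bounded, square integrable
derivative $\dot\vy=-\frac1N\sum_n\nabla f_n(\vx_n)$. Each $\vx_n$ is
uniformly continuous, because $\vy$ is Lipschitz and $\vx_n-\vy\to0$. Hence
$\|\dot\vy\|^2$ is uniformly continuous, and $\dot\vy\to0$ by Barbalat's
lemma. By (i) and Assumption~\ref{a:lip}, $\nabla f(\vx_n)\to0$. Since
$\vx_n$ is bounded, (ii) follows.
\end{proof}

\section{Nonconvergence to Saddle Points}\label{sec:saddle}

\subsection{Generalized Problem Setup}
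Following \cite{SMPK19}, we construct the manifold for a general equation
of the form \eqref{eq:ode}. In this subsection and the next,
$h:\R^M\to\R$ is any $C^2$ function, $Q$ is any symmetric positive
semidefinite matrix, and $\gamma_t$ is any continuous function tending to
infinity. Nothing from Section~\ref{sec:critical} is used. Let $\calC$ be
the nullspace of $Q$.

Let $S_{t_0}$ be the set of initial conditions at time $t_0$ whose
solutions converge to $0$. For $B\subset\R^M$, let $S_{t_0}(B)$ consist of
those whose solutions, in addition, lie in $B$ for all $t\ge t_0$. The next
result is the general stable-manifold theorem of
\cite[Section~IV]{SMPK19}, with $C^1$ regularity added.

\begin{theorem}\label{thm:general}
Let $0$ be a critical point of $h|_\calC$ at which the Hessian of
$h|_\calC$ is invertible and has $p$ negative eigenvalues. There are
orthonormal coordinates $\R^M=\R^p\times\R^{M-p}$ and a norm, whose open
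balls about $0$ are boxes $B_r=B_r^u\times B_r^s$, with the following
property. For every sufficiently small $r>0$ there is a $T$ such that, for
all $t_0\ge T$,
\begin{itemize}
\item[(i)] $S_{t_0}(B_r)=\{(\psi(a),a):a\in B_r^s\}$ for a $C^1$ map
$\psi:B_r^s\to B_r^u$, depending on $t_0$;
\item[(ii)] $S_{t_0}$ is an injectively immersed $C^1$ manifold of
dimension $M-p$.
\end{itemize}
\end{theorem}

\subsection{Proof of Theorem \ref{thm:general}}\label{sec:proof}
\noindent 1. (\textit{Divide by the Rates}) Let $m=\dim\calC$. Choose an
orthonormal basis of $\calC$ that diagonalizes the Hessian of $h|_\calC$
at $0$, with eigenvalues $\mu_1,\ldots,\mu_m$, the $p$ negative ones first.
Complete it by orthonormal eigenvectors of $Q$, with eigenvalues
$q_{m+1},\ldots,q_M>0$. Subscripts $i,j$ refer to coordinates in this
basis. We consider only times beyond which $\gamma_t\ge1$. Set
\begin{align*}
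\lambda_i(t)&:=\mu_i,&
F_i(t,x)&:=x_i-\frac{\partial_ih(x)}{\mu_i},& i&\le m,\\
\lambda_i(t)&:=\gamma_tq_i,&
F_i(t,x)&:=-\frac{\partial_ih(x)}{\gamma_tq_i},& i&>m.
\end{align*}
Then \eqref{eq:ode} is the system
\begin{equation}\label{eq:relax}
\dot\vx_i=\lambda_i(t)\big(F_i(t,\vx)-\vx_i\big),\qquad i=1,\ldots,M.
\end{equation}
For $i,j\le m$ we have $\partial_ih(0)=0$ and
$\partial_i\partial_jh(0)=\mu_i\delta_{ij}$. Therefore, as
$(t,x)\to(\infty,0)$,
\begin{equation}\label{eq:limit}
F(t,x)\to0,\qquad
D_xF(t,x)\to J:=\begin{pmatrix}0&R\\0&0\end{pmatrix},
\end{equation}
where $R$ is a constant $m\times(M-m)$ matrix. In the norm
\[
|x|_w:=\max\{|x_1|,\ldots,|x_m|,\,w|x_{m+1}|,\ldots,w|x_M|\},
\]
the operator norm of $J$ is at most $w^{-1}\sum_{i,j}|R_{ij}|$. Fix $w>0$
so that this is less than $\frac12$, and let $B_r:=\{x:|x|_w<r\}$. By
\eqref{eq:limit}, for every small $r$ there is a $T$ such that
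$|F(t,0)|_w<r/2$ and
\begin{equation}\label{eq:half}
|F(t,x)-F(t,y)|_w\le\tfrac12|x-y|_w
\end{equation}
for all $t\ge T$ and $x,y\in\overline B_r$. In particular, $F(t,\cdot)$
maps $\overline B_r$ into $B_r$.

\bigskip
\noindent 2. (\textit{Average}) Fix $t_0\ge T$. Let $X$ be the Banach space
of continuous paths $[t_0,\infty)\to\R^M$ that tend to $0$, with norm
$\|\vx\|_X:=\max_t|\vx(t)|_w$. Given $a=(a_i)_{i>p}$ and $\vb\in X$,
consider the uncoupled scalar equations
\begin{equation}\label{eq:linear}
\dot\vy_i=\lambda_i(t)(\vb_i-\vy_i),\qquad i=1,\ldots,M,
\end{equation}
with $\vy_i(t_0)=a_i$ prescribed for $i>p$ only. For $i>p$ we have
$\lambda_i>0$, and the solution is
\[
\vy_i(t)=e^{-\int_{t_0}^t\lambda_i}\,a_i
+\int_{t_0}^t\lambda_i(s)\,e^{-\int_s^t\lambda_i}\,\vb_i(s)\,ds .
\]
For $i\le p$, solutions differ by multiples of $e^{|\mu_i|t}$, and the only
bounded one is
\[
\vy_i(t)=\int_t^\infty|\mu_i|\,e^{-|\mu_i|(s-t)}\,\vb_i(s)\,ds .
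\]
In both formulas the weights are nonnegative and have total mass one. For
fixed $t_1$, the mass placed on $a_i$ and on times $s\le t_1$ tends to zero
as $t\to\infty$: for $t\ge t_1$ it is $e^{-\int_{t_1}^t\lambda_i}$ in the
first formula and $0$ in the second. Hence $\vy(t)\to0$. So
\eqref{eq:linear} has exactly one solution $\vy=\calA(a,\vb)$ in $X$ with
the prescribed data. The map $\calA$ is linear and, being an average in
each coordinate, satisfies
\begin{equation}\label{eq:average}
\|\calA(a,\vb)\|_X\le\max\{|(0,a)|_w,\ \|\vb\|_X\}.
\end{equation}

\bigskip
\noindent 3. (\textit{Contract}) Let $W:=\{\vx\in X:\|\vx\|_X<r\}$. For
$a\in B_r^s$ and $\vx\in\overline W$, put
\[
\calF(\vx)(t):=F(t,\vx(t)),\qquad
\calT(a,\vx):=\calA(a,\calF(\vx)).
\]
By Step 1, $\calF(\vx)$ tends to $0$ and takes values in $B_r$, so it lies
in $W$. By \eqref{eq:half} and \eqref{eq:average}, $\calT(a,\cdot)$ maps
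$\overline W$ into $W$ and is $\frac12$-Lipschitz.

The map $\calT$ is $C^1$ on $B_r^s\times W$. Indeed, $\nabla^2h$ is
uniformly continuous on $\overline B_r$ and each $1/\lambda_i$ is bounded,
so $D_xF(t,\cdot)$ has a modulus of continuity independent of $t$. By the
mean value inequality, $\calF$ is then continuously differentiable, with
$(D\calF(\vx)\vv)(t)=D_xF(t,\vx(t))\vv(t)$, and $\calA$ is bounded and
linear.

Thus $\calT(a,\cdot)$ has a unique fixed point $\vx^a\in W$, which is $C^1$
in $a$. By Step 2, a path is a fixed point if and only if it solves
\eqref{eq:relax}, stays in $B_r$, tends to $0$, and has $\vx_i(t_0)=a_i$
for $i>p$. This proves (i), with $\psi(a):=(\vx^a_i(t_0))_{i\le p}$.

\bigskip
\noindent 4. (\textit{Pull Back}) A solution that tends to $0$ stays in
$B_r$ from some time on. Hence $S_{t_0}$ is the increasing union of the
sets
\[
\Sigma_k:=\Phi_{t_0+k,\,t_0}^{-1}\big(S_{t_0+k}(B_r)\big),
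\qquad k=0,1,\ldots
\]
By (i), each $\Sigma_k$ is an embedded $C^1$ submanifold of dimension
$M-p$. Since the dimensions agree, $\Sigma_k$ is open in $\Sigma_{k+1}$.
The charts of the $\Sigma_k$ therefore form a $C^1$ atlas on $S_{t_0}$ for
which the inclusion into $\R^M$ is an immersion. This proves (ii).
\hfill$\square$

\subsection{Proof of Theorem \ref{thm:main}}
Return to the $h$, $Q$, and $\gamma_t$ of Section~\ref{sec:critical}. Since
$Q(\ones\otimes x^*)=0$, we may translate $\ones\otimes x^*$ to the origin
without changing the form of \eqref{eq:ode}. In the orthonormal
parametrization $z\mapsto\ones\otimes z/\sqrt N$ of $\calC$, the function
$h|_\calC$ is $f(x^*+z/\sqrt N)$. So Theorem~\ref{thm:general} applies,
with $M=Nd$ and the same $p$. By Theorem~\ref{thm:critical}(i), one agent
converges to $x^*$ if and only if all do, so the two definitions of
$S_{t_0}$ agree. Thus, for large $t_0$, convergence to $x^*$ occurs
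precisely from an immersed $C^1$ manifold of dimension $Nd-p$.

It remains to see that this manifold does not fold back toward the origin.
Fix a small $r$. Lemma~\ref{lem:return} in the Appendix gives
$\rho\in(0,r)$ such that, for all large $t$,
\[
S_t(B_\rho)\subset S_t\cap B_\rho\subset S_t(B_r).
\]
For large $t$, the outer two sets each have exactly one point over every
$a\in B_\rho^s$. Hence $S_t\cap B_\rho$ equals the graph $S_t(B_\rho)$,
which proves (ii).

Finally, let $t_0\ge0$ be arbitrary. The diffeomorphism $\Phi_{t,t_0}$ of
$\R^{Nd}$ maps $S_{t_0}$ onto $S_t$, so $S_{t_0}$ is nonempty. If
$x_0\in S_{t_0}$, then $\Phi_{t,t_0}(x_0)\in B_\rho$ for large $t$. Near
$x_0$, therefore, $S_{t_0}$ is the image of the graph in (ii) under a
diffeomorphism of $\R^{Nd}$. This proves (i). \hfill$\square$

\section{Conclusion}\label{sec:conclusion}
We have shown that the stable manifold of DGD can be built in coordinates
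that do not move. After division by the rates, the growing consensus weight
does nothing but make part of the map $F$ small, and the absence of an
equilibrium is harmless because $F(t,0)\to0$. The construction never
differentiates an eigenvector, a curve of critical points, or the weight
$\gamma_t$. This is why it is short, and why $C^2$ objectives suffice.

\section*{Appendix}
We prove here the lemma used to pass from an immersed to an embedded
manifold. The idea is that an excursion away from the saddle point costs
more energy than a convergent solution has to spend.

\begin{lemma}[No excursions]\label{lem:return}
In the setting of Theorem~\ref{thm:main}, with $\ones\otimes x^*$
translated to $0$, let $B$ be a neighborhood of $0$. There is an $\eta>0$
such that, for all large $t_0$, every solution of \eqref{eq:ode} with
$\|\vx(t_0)\|\le\eta$ and $\vx(t)\to0$ lies in $B$ for all $t\ge t_0$.
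\end{lemma}
\begin{proof}
Choose $\delta>0$ so that $D:=\{x:\|x\|\le2\delta\}$ lies in $B$ and
contains no critical point of $h|_\calC$ except $0$. There is a $c>0$ such
that $\|\nabla h(x)+\gamma_tQx\|\ge c$ on the shell
$\delta\le\|x\|\le2\delta$ for all large $t$. Otherwise
$\nabla h(x^k)+\gamma_{t_k}Qx^k\to0$ for some $t_k\to\infty$ and some $x^k$
converging to a point $\bar x$ of the shell. Dividing by $\gamma_{t_k}$
gives $\bar x\in\calC$, and projecting onto $\calC$ shows that $\bar x$ is
critical for $h|_\calC$, a contradiction.

By Lemma~\ref{lem:energy}, crossing the shell at a late time lowers $\calE$
by at least $\frac c2\int\|\dot\vx\|\,dt\ge c\delta/2$. On a solution
tending to $0$ we have $\calE\ge h(0)$ after time $T_0$, because $\calE$ is
nonincreasing and $\calE\ge h(\vx)$. It thus suffices to find $t_1\ge t_0$
such that $\|\vx\|<\delta$ on $[t_0,t_1]$ and
\begin{equation}\label{eq:budget}
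\calE(t_1)<h(0)+c\delta/2 .
\end{equation}

Let $C:=1+\max_D\|\nabla h\|$, and choose $\eta>0$ with $C\eta<\delta$ and
$2C^2\eta<c\delta/2$. While $\vx\in D$,
\[
\frac12\frac d{dt}\|\vx\|^2+\gamma_t\vx^TQ\vx
=-\vx^T\nabla h(\vx)\le(C-1)\|\vx\| .
\]
So $\|\vx\|$ grows at rate at most $C-1$, and $\|\vx\|\le C\eta<\delta$ on
$[t_0,t_0+\eta]$. Integrating the same inequality over this interval gives
$\int\gamma_t\vx^TQ\vx\,dt\le C^2\eta^2$. Hence
$\gamma_t\vx^TQ\vx\le C^2\eta$ at some time $t_1$ in the interval. Since
also $h(\vx(t_1))\le h(0)+C^2\eta$,
\[
\calE(t_1)\le e^{\kappa/\gamma_{t_0}}\big(h(0)+2C^2\eta\big),
\]
which gives \eqref{eq:budget} for all large $t_0$.
\end{proof}

The next example shows that the graph property in Theorem~\ref{thm:main}
has to be understood locally.
\begin{example}\label{ex:circle}
Let $N=1$ and $d=2$, so that \eqref{eq:ode} is ordinary gradient flow. Take
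a smooth $f$ that equals $\|x\|^2$ for large $\|x\|$ and equals
$\cos\theta-(\varrho-1)^2$, in polar coordinates $(\varrho,\theta)$, near
the unit circle. Assumptions \ref{a:graph}--\ref{a:saddle} hold with
$x^*=(-1,0)$ and $p=1$. The unit circle is invariant, and
$\dot\theta=\sin\theta$ on it. Hence $S_{t_0}$ contains the whole circle
except $(1,0)$. It has a chord in every direction, so it is not a graph
over any line.
\end{example}

\end{document}
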